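# Cores and Cuts: The Exact Structure of Do-Calculus Equivalence, With or Without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Yvernes, Devijver, Clausel and Gaussier proved that, in an acyclic causal graph, two interventional expressions related by the do-calculus are related by four explicit rule applications. We extend this normal form to all directed mixed graphs, cycles included, and strengthen it to an exact description of every equivalence class. Each expression has a *core*, computable in linear time. Two expressions are equivalent exactly when their cores coincide, and exactly when they agree in all models. The expressions with a given core are described by vertex cuts. This yields shortest derivations in linear time. In acyclic graphs and in finite-valued feedback models, it also yields a cheapest equivalent experiment from one maximum flow computation. For general feedback models, finding such an experiment is NP-hard.

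## 1. Introduction

One causal quantity can often be written in many ways as an *expression* $P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf w)$. Each way prescribes a study: intervene on $X$, stratify on $W$, and record $Y$. The do-calculus (Pearl, 1995) converts such expressions into one another.

Yvernes et al. (2026) organize these conversions into a *derivation graph*. Their main theorem states that, for an acyclic causal graph, any two expressions in one component are joined by a fixed sequence of four rule applications. The constant four is optimal. The theorem tests a given pair of expressions, but it leaves two questions open.

The first concerns its scope. There is a causal calculus for graphs with cycles (Forré and Mooij, 2019), in which one of the commutation laws of Yvernes et al. fails (Example 3). Does the normal form survive? And does it capture every true equality between two expressions? Recent work on related problems gives randomized or sufficient tests for the validity of a formula (Freni et al., 2026; Tikka, 2026), and shows that the do-calculus is incomplete for some identification tasks (Kivva et al., 2026).

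The second concerns the shape of a component, which can be exponentially large. Some features are known in the acyclic case. There is a unique maximal set of observations that can be exchanged for actions (Shpitser and Pearl, 2006), and the redundant actions of an unconditional query are characterized by Lee and Bareinboim (2018). However, the best experiment may act on variables that the query does not mention.

**Example 1.** Take the edges $a\to b_i\to y$ and $a\leftrightarrow b_i$ for $1\le i\le n$, together with $a\leftrightarrow y$. No action can be deleted from $P(y\mid \mathrm{do}(b_1,\dots,b_n))$ or exchanged for an observation. Yet its component has $2^n+1$ members. One of them, $P(y\mid \mathrm{do}(a),b_1,\dots,b_n)$, needs a single intervention.

We answer both questions.

- We prove the four-step normal form for every directed mixed graph, under both d-separation and σ-separation. Equivalence is decided by a canonical form and coincides with agreement in all models (Theorem 3).
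- We describe each component exactly, in terms of vertex cuts (Theorem 2). We then compute a shortest derivation for every equivalent pair (Theorem 4). To our knowledge, both results are new even for acyclic graphs.
- We determine the complexity of finding a cheapest equivalent expression (Theorems 5 and 6), and of listing and counting a component (Proposition 3).

Several ingredients are classical. In an acyclic graph, our set $S$ is the set of requisite mechanisms of Geiger et al. (1990) and Shachter (1998), and the associated factorization is in the spirit of Tian (2004). Flows have been used to find minimum d-separators (Acid and de Campos, 1996) and adjustment sets (Smucler and Rotnitzky, 2022). Our separating models use the Jacobian effect behind an example of Spirtes (1995). They also place several coordinates at one vertex, as completeness arguments for cluster graphs do (Ferreira and Assaad, 2025).

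Section 2 fixes notation and Section 3 introduces cores. Section 4 gives the normal forms, and Section 5 applies them to the choice of an experiment. Section 6 concludes. Proofs are in the Supplementary Materials.

## 2. Preliminaries

**Graphs.** A directed mixed graph $G=(V,E)$ has directed and bidirected edges between distinct vertices. It is an ADMG if it has no directed cycle. We write $|G|=|V|+|E|$, and $G-X$ for $G$ with the vertices of $X$ deleted. Parents, children, bidirected neighbours and ancestors are denoted by $\mathrm{Pa}$, $\mathrm{Ch}$, $\mathrm{Sib}$ and $\mathrm{Anc}$. Directed paths may have length zero.

We treat two settings at once. In the *d-setting*, the *blocks* of a graph are its single vertices. In the *σ-setting*, they are its strongly connected components. The two notions coincide for ADMGs. Unless a setting is named, our statements hold in both.

A walk is *$W$-open* if:

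- its endpoints lie outside $W$ and its colliders lie in $W$;
- whenever a non-collider in $W$ is the tail of an adjacent edge of the walk, the head of that edge lies in the same block.

We write $Y\perp Z\mid W$ if no $W$-open walk joins $Y$ and $Z$. This is the usual walk formulation of d-separation and of σ-separation, respectively.

**Structural Causal Models.** A model for $G$ gives each variable $v$ a measurable mechanism $f_v$. The mechanism reads the parents of $v$ and some of a family of independent exogenous variables. Two mechanisms may share an exogenous variable only if their vertices are joined by a bidirected edge.

A model is *simple* if, for each $T\subseteq V$, the equations of $T$ have a unique solution for all values of their other inputs, depending measurably on those inputs (cf. Bongers et al., 2021). Acyclic models are simple. We call a simple model *regular* if each domain is the product of a finite set and a Euclidean space, and each $P(\mathbf a\mid\mathrm{do}(\mathbf x))$ has a positive density that is continuous in $(\mathbf a,\mathbf x)$.

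From now on, *model* means a regular model in the σ-setting, and a regular model with finite domains in the d-setting. In a model, an expression is a continuous function of an assignment to $V$. Two expressions *agree* if these functions are equal.

**Expressions and the Do-Calculus.** Fix a non-empty outcome set $Y$. For disjoint $X,W\subseteq V\setminus Y$, we abbreviate $P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ by $Q=(X,W)$. The *state* of a vertex in $Q$ is $\mathsf{do}$ on $X$, $\mathsf{obs}$ on $W$, and $\mathsf{free}$ elsewhere.

A rule moves a set $Z\subseteq V\setminus Y$ from one state to another. Let $X$ and $W$ be the intervened and observed vertices outside $Z$, and give each vertex $v$ an extra parent $I_v$, its *indicator*. The rule is *valid* under the following condition.

| Rule | Moves $Z$ between | Condition in $G-X$ |
|---|---|---|
| $\mathcal R_1$ | $\mathsf{obs}$ and $\mathsf{free}$ | $Y\perp Z\mid W$ |
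| $\mathcal R_2$ | $\mathsf{obs}$ and $\mathsf{do}$ | $Y\perp I_Z\mid Z\cup W$ |
| $\mathcal R_3$ | $\mathsf{free}$ and $\mathsf{do}$ | $Y\perp I_Z\mid W$ |

Indicators are needed only as endpoints, since a detour $v\leftarrow I_v\to v$ can be removed from an open walk. In the d-setting, these are Pearl's rules (Appendix A).

In the σ-setting, they are the rules of Forré and Mooij (2019). Their Theorem 7.2, applied to the model with $X$ frozen at $\mathbf x$, states that a valid rule equates the two conditional distributions almost surely. In a regular model, positivity and continuity turn this into agreement.

The *derivation graph* joins two expressions when one valid rule converts one into the other. Expressions in the same component are *equivalent*. We write $\uparrow$ for a move into the state $\mathsf{do}$ and $\downarrow$ for a move out of it.

**Theorem 1** (Yvernes et al., 2026, Theorem 6). *In an ADMG, $(X,W)$ and $(\widetilde X,\widetilde W)$ are equivalent if and only if the following sequence is valid:*

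$$
\mathcal R_2^\uparrow(W\setminus\widetilde W)\;\;
\mathcal R_3^\uparrow\big((\widetilde X\cup\widetilde W)\setminus(X\cup W)\big)\;\;
\mathcal R_3^\downarrow\big((X\cup W)\setminus(\widetilde X\cup\widetilde W)\big)\;\;
\mathcal R_2^\downarrow(\widetilde W\setminus W).\tag{1}
$$

Our proofs do not use this theorem.

## 3. Cores and Equivalent Expressions

This section attaches an invariant to each expression and describes all expressions that share it.

**Definition 1 (Core).** Let $Q=(X,W)$ and $A=\mathrm{Anc}(Y\cup W,\,G-X)$. Two vertices of $A$ are *linked* if at least one of the following holds:

- they are joined by a bidirected edge;
- they are joined by a directed edge whose tail is not in $W$;
- they lie in the same block of $G-X$.

Let $S\supseteq Y$ be the set of vertices connected to $Y$ by a chain of links, and let $O=S\cap W$. The *core* of $Q$ is $(S,O)$. We also put

$$
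F=S\setminus O,\qquad B=\mathrm{Pa}(S)\setminus S,\qquad N=\big(\mathrm{Sib}(S)\cup\mathrm{Ch}(F)\big)\setminus S,
$$

where parents, children and bidirected neighbours are taken in $G$.

These sets are computed in time $O(|G|)$: find $A$ and the blocks, then search from $Y$, expanding each block once.

**Proposition 1.** *A vertex $v\notin X$ belongs to $S$ if and only if $Y\not\perp I_v\mid W$ in $G-X$.*

**Theorem 2 (Cut description).** *Let $(S,O)$ be the core of some expression. An expression $(X',W')$ has core $(S,O)$ if and only if:*

- *(i) $X'\cap S=\emptyset$ and $W'\cap S=O$;*
- *(ii) $B\subseteq X'\cup W'$;*
- *(iii) $X'$ meets every directed path of $G-S$ from $N$ to $W'\setminus S$;*
- *(iv) no block of $G-X'$ meets both $S$ and $V\setminus S$.*

*Condition (iv) is vacuous in the d-setting. In the σ-setting, it follows from (i)–(iii) whenever no vertex of $O$ lies on a directed cycle of $G$.*

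Theorem 3 will show that these sets of expressions are exactly the components of the derivation graph.

**Example 2.** The Napkin graph is $a\to b\to c\to y$ with $a\leftrightarrow c$ and $a\leftrightarrow y$. For $P(y\mid\mathrm{do}(c))$ we have $S=\{y\}$, $B=\{c\}$ and $N=\{a\}$. The vertex $a$ cannot be observed. If $a$ is intervened on, there are $3\cdot2$ choices for $b$ and $c$. If $a$ is free, there are three. This gives the nine expressions displayed by Yvernes et al.

For their protein-signaling query, $B$ is empty and $V\setminus S=N$ has five vertices. This accounts for the $2^5=32$ expressions they report.

## 4. Normal Forms and Shortest Derivations

We now pass from cores to derivations. The main tool is an order on states.

### 4.1. Monotonicity and Single Rules

Order the states by
$$\mathsf{obs}<\mathsf{free}<\mathsf{do}.$$
Raising states can only enlarge $X'$ and shrink $W'$, which preserves (iii) and (iv). Theorem 2 therefore gives the following.

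**Corollary 1.** *Raising the states of vertices outside $S$ preserves the core, provided no vertex of $B$ becomes free. In particular, $Q$ has the same core as its canonical form $Q^\top=(V\setminus S,\,O)$.*

**Proposition 2.** *A rule application is valid if and only if it preserves the core.*

### 4.2. Normal Forms in Arbitrary Graphs

A *direct derivation* from $Q$ to $\widetilde Q$ moves each vertex on which they differ straight to its final state, one vertex at a time. All raising moves come first, and the order is otherwise arbitrary.

**Theorem 3 (Main theorem).** *Let $G$ be any directed mixed graph, and let $Q$ and $\widetilde Q$ be expressions with the same outcome set. In either setting, the following are equivalent.*

1. *$Q$ and $\widetilde Q$ are equivalent under the do-calculus.*
2. *They have the same core, that is, $Q^\top=\widetilde Q^\top$.*
3. *The four-step sequence (1) is valid.*
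4. *Every direct derivation from $Q$ to $\widetilde Q$ is valid.*
5. *$Q$ and $\widetilde Q$ agree in every model for $G$.*

*In particular, the component of $Q$ consists of the expressions satisfying (i)–(iv).*

Theorem 1 is the equivalence of items 1 and 3 for acyclic graphs. Item 2 replaces pairwise tests by a label, so any list of expressions can be grouped into classes with one graph search per expression.

Item 5 shows that no other sound argument can equate two expressions from different components. For a single rule, this is a completeness statement for a separation criterion, and we claim no priority for that special case. For ADMGs it appears in the proof of Theorem A of Yvernes et al.

**Example 3.** Consider $y\to o$ together with the cycle $o\to a\to b\to o$. The core of $P(y\mid\mathrm{do}(a,b),o)$ is $(\{y,o\},\{o\})$, with $B=\{b\}$ and $N=\emptyset$. In both settings,
$$P(y\mid\mathrm{do}(a),b,o)=P(y\mid\mathrm{do}(a,b),o)=P(y\mid\mathrm{do}(b),a,o).$$
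In the d-setting, $P(y\mid a,b,o)$ is equivalent to these. In the σ-setting it violates (iv), so the two applications of $\mathcal R_2$ above cannot be exchanged. In an ADMG such an exchange is always possible (Yvernes et al., 2026, Theorem 3).

### 4.3. Shortest Derivations

Sequence (1) may move a variable twice, and it may use more rules than necessary. Call a rule application *atomic* if it moves one vertex.

**Theorem 4.** *Let $Q$ and $\widetilde Q$ be equivalent.*

1. *The least number of atomic applications converting $Q$ into $\widetilde Q$ is the number of vertices on which their states differ.*
2. *A derivation with the least number of unrestricted applications can be computed in time $O(|G|)$.*

## 5. Application: Choosing an Experiment

We now use Theorem 2 to optimize over a component without exploring it.

### 5.1. Cheapest Equivalent Expressions

Suppose that intervening on $v$ costs $p_v$ and conditioning on $v$ costs $r_v$, where both are non-negative rationals. The cost of $(X,W)$ is $\sum_{v\in X}p_v+\sum_{v\in W}r_v$.

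**Theorem 5.** *Let $Q$ have core $(S,O)$. Assume the d-setting, or assume that no vertex of $O$ lies on a directed cycle. Then a cheapest expression equivalent to $Q$ is found by one maximum flow computation on a network of size $O(|G|)$. Moreover, the least number of intervened variables in an equivalent expression equals the largest number of vertex-disjoint directed paths from $N$ to $B$ in $G-S$.*

The hypothesis covers all ADMGs, all finite-valued feedback models and all unconditional queries. In Example 1, every such path starts at $a$, and the minimum is one.

By contrast, minimizing the cost of experiments that identify a query through an arbitrary formula is NP-hard already for ADMGs (Akbari et al., 2022). For single expressions, hardness arises when an observed vertex of the core may lie on a cycle.

**Theorem 6.** *In the σ-setting, it is NP-complete to decide whether a given expression is equivalent to one with at most $k$ intervened variables. This holds even if $|Y|=1$ and there are no bidirected edges.*

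### 5.2. Listing and Counting

Yvernes et al. obtain competing estimators by going through a component. Listing a component is efficient, although computing its size is hard.

**Proposition 3.** *The expressions equivalent to $Q$ can be listed without repetition, with delay $O(|V|\,|G|)$ and memory $O(|G|)$. Counting them is #P-complete, even for DAGs.*

## 6. Conclusion and Perspectives

The four-step normal form is a consequence of monotonicity: outside the core, one may always intervene more. This remains true with feedback. The cut description says exactly how far one can go in the opposite direction, and it leads to shortest derivations and cheapest experiments.

Our completeness statement concerns the equality of two expressions. It makes no claim about identification through general formulas. Our separating models use vector-valued variables, and we have not determined how small their domains can be. Finally, Theorem 5 treats additive costs. It would be useful to know which measures of statistical efficiency can also be optimized over the cuts of Theorem 2.

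# Supplementary Materials

## A. Agreement With Pearl's Rules

The indicator form of the rules is well known for acyclic graphs (Pearl, 1995). We check that, in the d-setting, it matches the mutilated-graph form for every directed mixed graph.

Cutting the edges into $X$ and conditioning on $X$ blocks every walk through $X$. We may therefore work in $H=G-X$. This settles $\mathcal R_1$.

*Rule 2.* Pearl's condition is $Y\perp Z\mid W$ in $H_{\underline Z}$, the graph without the directed edges out of $Z$. On a $(W\cup Z)$-open walk from $I_Z$ to $Y$, the last occurrence of $Z$ is a collider. The part from that occurrence onward is thus a $W$-open walk of $H_{\underline Z}$.

Conversely, shorten a $W$-open walk of $H_{\underline Z}$ from $Z$ to $Y$ so that only its first vertex $z$ is in $Z$. Its first edge has an arrowhead at $z$. Prefixing $I_z\to z$ gives a $(W\cup Z)$-open walk.

*Rule 3.* Pearl's condition is $Y\perp Z\mid W$ in the graph $H'$ obtained by removing the edges with an arrowhead in $Z\setminus\mathrm{Anc}(W,H)$. Take a $W$-open walk from $I_Z$ to $Y$, and let $z$ be its last occurrence of $Z$. If the next edge has an arrowhead at $z$, the preceding edge points out of $z$. Following these arrows towards the start of the walk leads to a collider, so $z\in\mathrm{Anc}(W,H)$. In all cases, the part from $z$ onward is a $W$-open walk of $H'$.

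Conversely, take a $W$-open walk of $H'$ from $z\in Z$ to $Y$. If it starts with a tail at $z$, prefix $I_z\to z$. Otherwise $z\in\mathrm{Anc}(W,H)$, and we prefix $I_z\to z\to\cdots\to w\leftarrow\cdots\leftarrow z$ along a shortest directed path to $W$. The result is $W$-open. ∎

## B. Proofs of the Results of Section 3

For $Q=(X,W)$, a *lead* of $v$ is a $W$-open walk in $G-X$ that starts with $I_v\to v$ and ends in $Y$. Replacing its first edge by another edge with an arrowhead at $v$ does not affect openness at $v$ or at later positions.

### B.1. Proof of Proposition 1

Suppose that $v$ has a lead. From any of its vertices, following arrows along the walk leads to a collider or to the final vertex. Hence all its vertices other than $I_v$ lie in $A$. Each edge after the first is bidirected, has its tail outside $W$, or stays in one block. These edges form a chain of links, so $v\in S$.

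Conversely, every vertex of $Y$ has a lead consisting of one edge. It remains to show that if $s$ has a lead and $u\in A$ is linked to $s$, then $u$ has a lead.

- If $u\to s$ with $u\notin W$, start with $I_u\to u\to s$ and continue along the lead of $s$.
- If $u$ and $s$ share a block, do the same using a directed path from $u$ to $s$ inside that block.
- Otherwise the link is an edge $e$ with an arrowhead at $u$: either $u\leftrightarrow s$, or $u\leftarrow s$ with $s\notin W$. Take a shortest directed path from $u$ to $Y\cup W$ in $G-X$. If it ends in $Y$, it gives a lead. If it ends at $w\in W$, follow $I_u\to u\to\cdots\to w\leftarrow\cdots\leftarrow u$, then $e$, then the lead of $s$. When $u=w$, this makes $u$ a collider between $I_u\to u$ and $e$. The walk is open at $s$, because $e$ either has an arrowhead at $s$ or has a tail at $s\notin W$. ∎

### B.2. Proof of Theorem 2

Let $Q=(X,W)$ have core $(S,O)$. Let $A'$ and $S'$ be the sets of Definition 1 for $Q'=(X',W')$.

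*Necessity.* Assume that $Q'$ has core $(S,O)$. Condition (i) is immediate. A parent of $S$ outside $X'\cup W'$ lies in $A'$ and is linked to $S$, so it belongs to $S$. This gives (ii). A path violating (iii) starts at a vertex of $N\cap A'$. That vertex is linked to $S$ but lies outside $S$, which is impossible. Finally, a block that meets $S$ is contained in $A'$, and hence in $S$. This gives (iv).

*Sufficiency.* Assume (i)–(iv). We first show that $S\subseteq A'$. For $s\in S$, take a shortest directed path from $s$ to $Y\cup W$ in $G-X$. Its edges are links for $Q$, so it lies in $S$ and ends in $Y\cup O$. By (i), the same path shows that $s\in A'$.

Next, $Q$ and $Q'$ have the same links inside $S$. Indeed, they have the same states on $S$. Both satisfy (iv), so for both the blocks inside $S$ are those of the subgraph induced by $S$. The chains that connect $S$ to $Y$ for $Q$ stay in $S$. Hence $S\subseteq S'$.

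Now suppose that a link for $Q'$ joins $s\in S$ to $u\in A'\setminus S$. It is not a block link, by (iv). It is not an edge $u\to s$ with $u\notin W'$, by (ii). Thus $u\in N$.

Follow a directed path of $G-X'$ from $u$ to $Y\cup W'$, and stop at its first vertex $t$ in $S\cup W'$. If $t\in S$, its predecessor lies in $B\setminus X'\subseteq W'$, contrary to the choice of $t$. So $t\in W'\setminus S$, and the path violates (iii). Therefore $S'=S$, and (i) gives the core $(S,O)$.

*Redundancy of (iv).* In the σ-setting, assume (i)–(iii), and suppose that a block of $G-X'$ meets both $S$ and its complement. It contains an edge $s\to u$ with $s\in S$ and $u\notin S$. Follow a directed path in this block from $u$ back to $s$. The last vertex before its first entry into $S$ lies in $B\setminus X'\subseteq W'$. By (iii), $u\notin N$, so $s\notin F$. Thus $s$ is a vertex of $O$ on a directed cycle. ∎

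## C. Proofs of the Results of Section 4

### C.1. Proof of Proposition 2

Of the two expressions, let $Q$ be the one in which $Z$ has the lower state, and let $Q'$ be the other. Let $(S,O)$ be the core of $Q$.

For $\mathcal R_2$ and $\mathcal R_3$, Proposition 1 says that the rule is valid if and only if $Z\cap S=\emptyset$. This condition is sufficient for $Q'$ to have core $(S,O)$ by Corollary 1. It is necessary by (i).

For $\mathcal R_1$, write $Q=(X,W\cup Z)$ and $Q'=(X,W)$. By Corollary 1 and conditions (i) and (ii), the core is preserved if and only if $Z\cap(S\cup B)=\emptyset$. We show that this is equivalent to $Y\perp Z\mid W$.

Suppose that a $W$-open walk joins $z\in Z$ to $Y$. We may assume that it meets $Z$ only at its first vertex. If its first edge has an arrowhead at $z$, prefixing $I_z\to z$ gives a lead for $Q$, so $z\in S$. Otherwise the first edge is $z\to u$. Replacing it by $I_u\to u$ gives a lead for $Q$, so $u\in S$ and $z\in S\cup B$.

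Conversely, let $z\in Z\cap(S\cup B)$. If $z\in S$, take a lead of $z$ for $Q$. If $z\in B$, take a lead of a child $s\in S$ of $z$, and replace its first edge by $z\to s$. In both cases, the part from the last occurrence of $Z$ onward is a $W$-open walk from $Z$ to $Y$. ∎

### C.2. Proof of Theorem 3: Items 1–4

Proposition 2 gives $1\Rightarrow2$, and each of items 3 and 4 implies item 1.

Assume item 2. Then $Q$ and $\widetilde Q$ differ only outside $S$. The first two intermediate expressions of (1) arise from $Q$ by putting some of the differing vertices in state $\mathsf{do}$. The third arises from $\widetilde Q$ in the same way. By Corollary 1, all three have core $(S,O)$. Proposition 2 gives item 3.

In a direct derivation, every vertex always has its state from $Q$ or its state from $\widetilde Q$. So the states on $S$ never change, and no vertex of $B$ is ever free. The expressions of the raising phase lie pointwise above $Q$, and those of the lowering phase lie pointwise above $\widetilde Q$. Corollary 1 and Proposition 2 give item 4. ∎

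### C.3. Proof of Theorem 3: Item 2 Implies Item 5

In the σ-setting, this follows from $2\Rightarrow1$ and the soundness theorem quoted in Section 2.

In the d-setting, let $U$ denote the exogenous variables. For $T\subseteq V$ and an assignment $\mathbf v$ to $V$, put
$$q_T(\mathbf v)=\Pr\big(f_t(\mathbf v,U)=\mathbf v_t\text{ for all }t\in T\big).$$
The parents of $A$ lie in $A\cup X$. Unique solvability of the equations of $A$ therefore gives $P(\mathbf v_A\mid\mathrm{do}(\mathbf v_X))=q_A(\mathbf v)$.

No link joins $S$ to $A\setminus S$, which has three consequences.

- The two sets share no exogenous variable, so $q_A=q_S\,q_{A\setminus S}$.
- The factor $q_S$ involves no variable of $A\setminus(S\cup W)$.
- The factor $q_{A\setminus S}$ involves no variable of $F$.

Summing out the unobserved variables and cancelling the common positive factor gives
$$
P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)=\frac{\sum_{\mathbf v_{F\setminus Y}}q_S(\mathbf v)}{\sum_{\mathbf v_F}q_S(\mathbf v)}.
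$$
The right side depends on the expression only through its core. ∎

### C.4. Proof of Theorem 3: Item 5 Implies Item 2

We show that every part of the core can be detected in some model.

**Lemma A.** *Let $Q=(X,W)$ have core $(S,O)$, and let $v\in S$.*

1. *There are two models in which $Q$ is not the same function, and which differ only in the law of one exogenous variable read by $f_v$ alone.*
2. *If $v\in O$, there is a model in which $Q$ depends on the value of $v$.*

*Proof.* **First step: cutting a lead.** A *channel* is a directed walk $a_0\to\cdots\to a_m$ in $G-X$, with $m\ge0$ and $a_0,\dots,a_{m-1}\notin W$. A *site* is a vertex or a bidirected edge of $G-X$. A channel from a site starts at that vertex, or at one end of that edge.

By Proposition 1, $v$ has a lead, ending at some $y^*\in Y$. Let $o_1,\dots,o_r$ be the successive occurrences of $W$ on it. We claim that there are sites $s_0=v,s_1,\dots,s_r$ such that:

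- for $1\le i\le r$, both $s_{i-1}$ and $s_i$ have a channel ending in the block of $o_i$;
- $s_r$ has a channel ending at $y^*$.

The occurrences $o_i$ cut the lead into segments numbered $0,\dots,r$. Their inner vertices lie outside $W$, and so are non-colliders. Segment $0$ is therefore directed, and deleting $I_v$ leaves a channel from $v$.

Each later segment consists of two directed walks, possibly trivial, running to its ends from a common vertex or from the ends of a bidirected edge. If this origin is a bidirected edge or a vertex outside $W$, take it as $s_i$. Otherwise the origin is an end $o\in W$, and from that end the segment reads $o\to u\to\cdots$. Openness puts $u$ in the block of $o$. Take $s_i=u$, with the trivial channel and the rest of the segment. This proves the claim.

**Second step: the model.** Each variable will be a tuple of coordinates. Every use of a vertex below creates a new coordinate, so different walks do not interfere. A *sign* is a $\pm1$-valued variable. Each occurrence of $\nu$ denotes a new independent exogenous sign with mean $1/2$, private to the vertex using it. Start by giving every vertex an independent fair sign as a coordinate, so that no domain is trivial.

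*Coins.* Take independent exogenous signs $\theta_0,\dots,\theta_r$, where $\theta_i$ is available only to the one or two vertices of $s_i$. Let $\theta_0$ have mean $\tau\in\{0,1/2\}$, and let the others be fair.

*Channels.* For each of the $2r+1$ channels $a_0\to\cdots\to a_m$, let $\xi_{-1}$ be the coin $\theta$ of its site. For $0\le j<m$, give $a_j$ the coordinate $\xi_j=\xi_{j-1}\nu$. The *output* $\xi_{m-1}$ is available to the mechanism of $a_m$, and its mean given the coins is $2^{-m}\theta$. None of these coordinates belongs to a vertex of $W$.

*Outcome.* Give $y^*$ the coordinate $\eta=\xi\nu$, where $\xi$ is the output of the channel from $s_r$ to $y^*$.

*Detectors.* Fix $1\le i\le r$, and let $C$ be the block of $o_i$. Let $\alpha$ and $\beta$ be the outputs of the two channels for $o_i$. They are available at vertices $a,b\in C$. We add coordinates to $C$ and prescribe values for those that are observed. Given all channel coordinates and coins, the density of the prescribed values will be
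$$K_i(1-\lambda_i\alpha\beta),\qquad K_i>0,\quad 0<\lambda_i<1.\tag{2}$$

If $C=\{o_i\}$, give $o_i$ the coordinate $\alpha\beta\nu$ and prescribe the value $-1$. Then (2) holds with $K_i=\lambda_i=1/2$. This is the only case in the d-setting.

Otherwise choose a closed directed walk $c_0\to c_1\to\cdots\to c_m$ in $C$, with $m\ge2$ and $c_0=c_m=o_i$, such that $c_p=a$ and $c_q=b$ for some $p,q\in\{1,\dots,m\}$. For $1\le j\le m$, give $c_j$ the real coordinate
$$
z_j=\tfrac12\gamma_jz_{j-1}+\varepsilon_j,\qquad z_0:=z_m,\qquad \gamma_j=\alpha^{[j=p]}\beta^{[j=q]}.
$$
Here the $\varepsilon_j$ are private independent standard Gaussians, with density $\varphi$. The linear map $z\mapsto\varepsilon$ has determinant $1-2^{-m}\alpha\beta>0$. So the conditional density of $z$ is
$$
(1-2^{-m}\alpha\beta)\prod_{j=1}^m\varphi\big(z_j-\tfrac12\gamma_jz_{j-1}\big).
$$

Prescribe $z_j=0$ whenever $c_j\in W$. In particular, $z_0=z_m=0$. Since $\varphi$ is even, the substitution $z_j\mapsto\gamma_1\cdots\gamma_jz_j$ for $1\le j<m$ removes all the $\gamma_j$ from the product. It also preserves the prescribed zeros. The integral of the product over the unobserved $z_j$ is therefore independent of $\alpha$ and $\beta$. This gives (2) with $\lambda_i=2^{-m}$.

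**Third step: regularity.** Freeze any set of variables. The equations of the remaining sign coordinates are recursive. Given the signs, each real loop is a linear system. Its determinant is $1\pm2^{-m}$ if none of its coordinates is frozen, and $1$ otherwise. Hence the model is simple.

Each sign coordinate has its own non-degenerate noise, so all sign patterns have positive probability. Given all signs and coins, the unfrozen real coordinates are non-degenerate Gaussian, with mean linear in the frozen real values. All the required densities are thus finite mixtures that are positive and continuous. The model is regular, and it has finite domains in the d-setting.

**Fourth step: evaluating $Q$.** Fix any $\mathbf x$. Let $\mathbf w$ consist of the prescribed values, with the initial fair signs set to $1$. Given the coins, the channels are independent. By (2), the joint density of $(\eta,\mathbf w)$ given the coins is
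$$
K\,(1+\kappa_0\theta_r\eta)\prod_{i=1}^r(1+\kappa_i\theta_{i-1}\theta_i),
$$
with $K>0$ and every $\kappa_i\ne0$.

For a fair sign $\theta$ and constants $g,h$, we have $\mathbb E[(1+g\theta)(1+h\theta)]=1+gh$. Averaging over $\theta_r,\dots,\theta_1$ in turn therefore gives
$$K(1+\kappa\,\theta_0\eta),\qquad \kappa=\kappa_0\kappa_1\cdots\kappa_r\neq0.$$
Consequently $\mathbb E[\eta\mid\mathrm{do}(\mathbf x),\mathbf w]=\kappa\tau$. The two choices of $\tau$ prove the first statement.

For the second, take $\tau=0$ and add $\theta_0$ as one more coordinate of $v$. The model remains regular. Since $v$ is observed, the conditional mean of $\eta$ is now $\kappa\theta_0$, which depends on the value of $v$. ∎

We now finish the proof of Theorem 3. Suppose that $Q$ and $\widetilde Q$ have different cores $(S,O)$ and $(\widetilde S,\widetilde O)$. Up to exchanging the two expressions, one of the following cases occurs.

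- *There is $v\in S\setminus\widetilde S$.* Take the two models of Lemma A(1). The expression $\widetilde Q^\top$ intervenes on $v$, so it is the same function in both. By Corollary 1 and Section C.3, the same holds for $\widetilde Q$. It does not hold for $Q$, so $Q$ and $\widetilde Q$ disagree in at least one of the models.
- *$S=\widetilde S$ and there is $v\in O\setminus\widetilde O$.* Then $v\notin Y\cup\widetilde X\cup\widetilde W$, so $\widetilde Q$ never depends on the value of $v$. In the model of Lemma A(2), $Q$ does.

In both cases item 5 fails. ∎

### C.5. Proof of Theorem 4

An atomic application changes one state. This gives the lower bound in the first statement, and any direct derivation attains it.

For the second statement, a rule application has one of six *types*, given by an ordered pair of distinct states. By Theorem 3, four applications suffice. It is therefore enough to decide in linear time, for each word of $k\le3$ types, whether some derivation follows that word, and to construct one if so. Steps may move the empty set. We return a derivation for the least successful $k$, or sequence (1) if there is none.

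Fix a word. A *route* of a vertex is a sequence of states $t_0,\dots,t_k$ leading from its state in $Q$ to its state in $\widetilde Q$. At step $i$, it either stays put or makes the move of the $i$-th type. We require routes to be constant on $S$ and to avoid $\mathsf{free}$ on $B$. If some vertex has no route, reject the word.

By Proposition 2, a derivation is a choice of routes for which all intermediate expressions have core $(S,O)$. By Corollary 1, replacing a route by a pointwise higher one preserves this property. For $k\le2$, the routes of each vertex form a chain. We choose the highest ones and test the core of the intermediate expression, if there is one.

Let $k=3$, and first suppose that neither the first nor the last type belongs to $\mathcal R_1$. Two incomparable routes of a vertex must cross at the second step. Their middle states $(t_1,t_2)$ are then $(\mathsf{free},\mathsf{free})$ for one route, and $(\mathsf{obs},\mathsf{do})$ or $(\mathsf{do},\mathsf{obs})$ for the other. In the former case, the first step can lead from one state to both $\mathsf{obs}$ and $\mathsf{free}$, so it belongs to $\mathcal R_1$. In the latter case, the last step belongs to $\mathcal R_1$ by the symmetric argument. Both are excluded. The routes of each vertex thus form a chain, and we again test the highest ones.

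Now suppose that the first type belongs to $\mathcal R_1$. The first intermediate expression then has the same intervention set $X$ as $Q$. By Theorem 2, it has the right core exactly when it observes no vertex reachable from $N\setminus X$ by a directed path of $G-S-X$. This is a separate condition on each vertex. Discard the routes that violate it, and reject the word if some vertex has none left. For each vertex, choose a remaining route with the highest $t_2$, and test the second intermediate expression. By Corollary 1, this choice succeeds if any does.

The case in which the last type belongs to $\mathcal R_1$ is symmetric. There are boundedly many words, and each takes time $O(|G|)$. ∎

## D. Proofs of the Results of Section 5

### D.1. Proof of Theorem 5

By Theorems 2 and 3, the component of $Q$ is described by (i)–(iii). An observed vertex outside $S\cup B$ can be made free, by Corollary 1, and this does not increase the cost. We may thus restrict attention to
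$$X'\subseteq V\setminus S,\qquad W'=O\cup(B\setminus X').$$
Such an expression is equivalent to $Q$ if and only if $X'$ meets every directed path from $N$ to $B$ in $G-S$. Menger's theorem gives the min–max statement.

The cost of this expression is $\sum_{v\in O\cup B}r_v+\sum_{v\in X'}\omega_v$, where $\omega_v=p_v-r_v$ on $B$ and $\omega_v=p_v$ elsewhere. Supersets of cuts are cuts. So we put every vertex of negative weight into $X'$ and delete it from the graph.

What remains is a minimum-weight vertex cut problem with non-negative weights. Split each vertex $v$ into an arc $v^-\to v^+$ of capacity $\omega_v$. Add arcs of infinite capacity:

- from $u^+$ to $v^-$, for each edge $u\to v$;
- from a source to $v^-$, for each $v\in N$;
- from $v^+$ to a sink, for each $v\in B$.

A minimum cut in this network gives an optimal $X'$. ∎

### D.2. Proof of Theorem 6

The problem is in NP because cores are computable in linear time. We reduce from Vertex Cover, which is NP-complete (Karp, 1972).

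Given an undirected graph $(V_0,E_0)$, orient each edge arbitrarily. Let $G$ have the vertices of $V_0$, a vertex $y$, and a vertex $o_e$ for each $e\in E_0$. For each $e=(a,b)$, add the edges
$$y\to o_e,\qquad o_e\to a\to b\to o_e.$$
Put $Y=\{y\}$, $O=\{o_e:e\in E_0\}$ and $Q=(V_0,O)$. The core of $Q$ is $(\{y\}\cup O,\,O)$, and $N=\emptyset$.

Condition (i) forces $X'\subseteq V_0$. For any such $X'$, the choice $W'=O\cup(V_0\setminus X')$ satisfies (i)–(iii). If $X'$ misses both ends of an edge $e$, the triangle through $o_e$ violates (iv). If $X'$ is a vertex cover, each $o_e$ loses its only child or its only parent other than $y$. Since $y$ has no parents, no vertex of $S$ then lies on a directed cycle of $G-X'$, and (iv) holds.

The intervention sets of the expressions equivalent to $Q$ are therefore exactly the vertex covers. ∎

### D.3. Proof of Proposition 3

Fix the states on $S$, and assign states to the other vertices one at a time, depth first. By Corollary 1, a partial assignment extends to an equivalent expression if and only if its completion by $\mathsf{do}$ is equivalent to $Q$. This test takes time $O(|G|)$, so the search enters only branches that contain a solution. It performs $O(|V|)$ tests between consecutive outputs and stores only the current branch.

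Counting is in #P by Theorem 3. For hardness, we use the #P-completeness of counting the vertex covers of a bipartite graph (Provan and Ball, 1983).

Given a bipartite graph with sides $L$ and $R$, orient its edges from $L$ to $R$. Add vertices $t$ and $y$, the edge $t\to y$, an edge from $t$ to every vertex of $L$, and an edge from every vertex of $R$ to $y$. The result is a DAG.

For $Y=\{y\}$ and $Q=(L\cup R,\emptyset)$, we have $S=\{t,y\}$, $O=\emptyset$, $N=L$ and $B=R$. Conditions (i)–(iii) say precisely that $X'\subseteq L\cup R$ is a vertex cover and $W'=R\setminus X'$. The component of $Q$ is thus in bijection with the vertex covers. ∎
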